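\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,tcolorbox}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtcolorbox{resultbox}[1]{colback=black!3,colframe=black!45,
  colbacktitle=black!8,coltitle=black,fonttitle=\bfseries,title={#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\Rdist}{R^*_{T,\mathrm{dist}}}
\newcommand{\meff}{m_{\mathrm{eff}}}
\newcommand{\Fiso}{\mathcal F^{\uparrow}}

\title{A Short Proof of Near-Linear Regret for Online Isotonic\\
Regression on the Grid under Distinct Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predicting which nested text spans contain evidence, with each span checked
once, reduces to online isotonic regression on an $m\times m$ grid without
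repeated queries. Liu and Ding bound the minimax regret of this game over $T$
rounds by $C\min\{T,\,m[1+\log(em)\log(1+T/m)]\}$. Their proof uses a minimax
reduction, sequential chaining, and an entropy estimate for monotone matrices.
We prove the theorem without these tools and without importing any other
result. A telescoping identity expands every isotonic function in $2m^2$ fixed
features, each of squared norm at most $\log(2m)$. A multiplicative update on
these features then has regret at most $8m\log(em)$ on every distinct-query
sequence. This gives the original bound with $C=12$, removes its factor
$\log(1+T/m)$, and provides the constructive learner that Liu and Ding left
open.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A system that searches a document for evidence learns about many passages
whenever it checks one, because evidence in a passage lies in every larger
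passage too. \citet{liu2026} model the resulting forecasting task as Online
Evidence-Containment Prediction (OECP). They identify spans with points of the
grid $[m]^2$, so that the learner competes with coordinatewise monotone
functions and sees each point at most once. Their main theorem says that the
minimax regret of this game is near-linear in $m$, even if all $m^2$ points are
queried. The proof relies on two substantial outside theories and does not
produce a learner.

We prove the theorem directly. The increments of a $[0,1]$-valued monotone
function along grid edges are nonnegative and sum to at most $2m$. Comparing
averages on consecutive diagonals recovers the function from its increments,
with coefficients that decay like the inverse of the distance. A learner that
keeps one weight per edge pays $O(\log m)$ per unit of increment, and hence
$O(m\log m)$ in total.

\paragraph{Contributions.}
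\begin{itemize}\setlength{\itemsep}{0pt}
\item \textbf{Elementary proof.} We derive Theorem~1 of \citet{liu2026}, for
all $m$ and $T$, from a telescoping sum, a harmonic sum, and the inequality
$v\le\log(1+v)+v^2$. The whole argument is in
Appendices~\ref{app:expansion}--\ref{app:upper}.
\item \textbf{Stronger bound.} The same proof gives $8m\log(em)$ for every
horizon. At $T=m^2$ the earlier bound is of order $m\log^2m$.
\item \textbf{Explicit learner.} The learner is deterministic, does not need to
know $T$, and uses $O(m^2)$ arithmetic operations per round. It applies to OECP
with any number of targets.
\end{itemize}

\section{Related Work}
\label{sec:related}

\paragraph{Chaining and isotonic entropy.}
The only earlier proof of the theorem that we know is that of \citet{liu2026}.
It carries the no-repeat constraint through the minimax and symmetrization
argument of \citet{rakhlin2014} and invokes their chaining inequality on trees.
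It then converts static covers into sequential ones, inserts the entropy bound
of \citet{chatterjee2018} (see also \citealp{gao2007}), and evaluates an entropy
integral. Our upper bound uses none of these steps. The lower bound and the
passage from spans to the grid were already short, and we reproduce Liu and
Ding's arguments for completeness.

\paragraph{Online learning with increments and multiplicative weights.}
On a chain of $T$ points, \citet{kotlowski2016} run Exponentiated Gradient on
the increments of an isotonic function and obtain regret $O(\sqrt{T\log T})$.
This is the closest predecessor of our learner. \citet{gentile2013} similarly
run Winnow on the edges of a tree. Our update is the linearized form of
unnormalized Exponentiated Gradient \citep{kivinen1997}, and its analysis adapts
the second-order argument for Prod \citep{cesabianchi2007}. On lattices revealed
in arbitrary order, \citet{chatterjee2022} aggregate dyadic experts and bound
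the risk for signals of bounded variation under independent noise. Here the
domain is a grid and the labels are adversarial.

\paragraph{Total variation and flows on the grid.}
The closest predecessor of our expansion is due to \citet{hutter2016}. They show
by spectral analysis that the columns of the pseudoinverse of the grid's
incidence matrix have squared norm $O(\log m)$, and they apply this to denoising
monotone matrices under Gaussian noise. We replace the pseudoinverse by a
nonnegative left inverse with a closed form. That inverse is a known object: it
is the P\'olya-urn flow used to bound effective resistances in lattices
\citep{levin2009,levin2010}. Our contribution is the observation that this flow,
used as the feature map of a Prod-type update, proves the distinct-query
theorem.

\section{Edge Features: Formulation and Theory}
\label{sec:theory}

\subsection{Distinct-Query Isotonic Prediction}

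Write $[m]=\{1,\dots,m\}$, and let $z\preceq x$ mean $z_1\le x_1$ and
$z_2\le x_2$. For a finite poset $P$, let $\Fiso(P)$ be the set of
order-preserving (isotonic) maps $P\to[0,1]$. Logarithms are natural.

\begin{resultbox}{Protocol 1: the distinct-query game}
The poset $P$ is known in advance. Round $t=1,\dots,T$ has three moves.\\[0.3ex]
\textbf{Query.} The adversary picks
$x_t\in P\setminus\{x_1,\dots,x_{t-1}\}$.\\[0.3ex]
\textbf{Prediction.} The learner announces $\hat y_t\in[0,1]$.\\[0.3ex]
\textbf{Label.} The adversary reveals $y_t\in[0,1]$.
\end{resultbox}

\noindent\textbf{In words.} Queries and labels may depend on the past in any
way, and labels need not be monotone. The only restriction is that no point is
asked twice.

\paragraph{Regret.}
The learner's regret is
\[
R_T=\sum_{t=1}^T(\hat y_t-y_t)^2-\min_{f\in\Fiso(P)}\sum_{t=1}^T(f(x_t)-y_t)^2 .
\]
The minimax regret $\Rdist(P)$ is the infimum over possibly randomized learners
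of the supremum over adversaries of $\mathbb E[R_T]$.

\subsection{How Is a Monotone Function Built from Its Increments?}

One could write $f(x)$ as the sum of the increments along the row of $x$. A
single edge would then appear with coefficient $1$ at as many as $m$ points.
Spreading the sum over the whole quadrant below $x$ makes the coefficients much
smaller.

Let $u_1=(1,0)$, $u_2=(0,1)$, and $J=[m]^2\times\{1,2\}$. The index
$j=(z,i)\in J$ stands for the edge between $z$ and $z-u_i$. For $x\in[m]^2$ with
$x-z=(a,b)$ and $a,b\ge0$, define the \emph{edge features}
\begin{equation}
\label{eq:features}
k_{z,1}(x)=\frac{a+1}{(a+b+1)(a+b+2)},\qquad
k_{z,2}(x)=\frac{b+1}{(a+b+1)(a+b+2)} .
\end{equation}
If $z\not\preceq x$, set both to zero.

\begin{proposition}[Edge expansion]
\label{prop:expansion}
For every $m\ge1$ the following hold.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(i)] Each feature satisfies $0\le k_j\le\frac12$ and
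$\sum_{x\in[m]^2}k_j(x)^2\le\log(2m)$.
\item[(ii)] Each $f\in\Fiso([m]^2)$ equals $\sum_{j\in J}\theta_jk_j$ for some
$\theta\in[0,1]^J$ with $\sum_j\theta_j\le2m$.
\end{enumerate}
\end{proposition}

\noindent\emph{Intuition.}
Start a path at $x$. From $x-(a,b)$, step left with probability $(a+1)/(a+b+2)$
and down otherwise. This is P\'olya's urn, and $k_j(x)$ is the probability that
the path uses edge $j$. The proof (Appendix~\ref{app:expansion}) is a direct
calculation that does not rely on this picture.

\medskip\noindent\textbf{Takeaway.} An isotonic function has total coefficient
mass $O(m)$ on features whose squared norm over the entire grid is $O(\log m)$.

\subsection{Why Do Distinct Queries Give Near-Linear Regret?}

A multiplicative update pays for feature $j$ through $\sum_tk_j(x_t)^2$. When no
query repeats, Proposition~\ref{prop:expansion}(i) bounds this sum regardless of
the horizon.

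\begin{resultbox}{Main result: an explicit distinct-query bound}
\begin{theorem}[Upper bound]
\label{thm:upper}
Let $m\ge1$ and $1\le T\le m^2$. On every sequence of distinct queries in
$[m]^2$ with labels in $[0,1]$, Algorithm~1 of Section~\ref{sec:learner}
satisfies
\[
R_T\le\min\{T,\ 8m\log(em)\}.
\]
In particular, with $\Gamma_{m,T}=m[1+\log(em)\log(1+T/m)]$,
\[
\Rdist([m]^2)\le12\min\{T,\Gamma_{m,T}\}.
\]
\end{theorem}
\begin{corollary}[Minimax rate]
\label{cor:rate}
For $m\ge2$ and $m\le T\le m^2$,
\[
m/4\le\Rdist([m]^2)\le8m\log(em)\le12m(1+\log^2m).
\]
\end{corollary}
\end{resultbox}

\noindent\textbf{Takeaway.} These statements contain Theorem~1 and Corollary~1
of \citet{liu2026}, and they narrow the gap between the upper and lower bounds
to one logarithm (Appendices~\ref{app:upper}--\ref{app:lower}).

\subsection{What Follows for Text Spans?}

Let $\mathcal C$ be a known finite family of nonempty spans $[l,r)$, ordered by
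inclusion. Following \citet{liu2026}, let $\meff$ be the larger of its numbers
of distinct left and distinct right endpoints. In OECP a span has label $1$ if
it contains one of several hidden target spans, and label $0$ otherwise.

\begin{corollary}[Constructive multi-target OECP]
\label{cor:spans}
On $(\mathcal C,\subseteq)$, an explicit deterministic learner using
$O(\meff^2)$ arithmetic operations per round has $R_T\le8\meff\log(e\meff)$ for
all $1\le T\le|\mathcal C|$. For OECP labels, its total squared loss obeys the
same bound.
\end{corollary}

\noindent\textbf{Takeaway.} This supplies the constructive near-optimal learner
asked for in the Limitations section of \citet{liu2026}
(Appendix~\ref{app:spans}).

\section{The Edge-Weight Learner}
\label{sec:learner}

The learner substitutes its own weights for the unknown coefficients $\theta_j$
and corrects them in proportion to each residual.

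\begin{resultbox}{Algorithm 1: multiplicative weights on grid edges}
Set $w_{1,j}=1/m$ for all $j\in J$. In round $t$, given $x_t$:
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Predict $\hat y_t=\min\bigl\{1,\ \sum_{j\in J}w_{t,j}\,k_j(x_t)\bigr\}$.
\item Observe $y_t$ and put $\delta_t=y_t-\hat y_t$.
\item Update $w_{t+1,j}=w_{t,j}\bigl(1+\delta_t\,k_j(x_t)\bigr)$ for all
$j\in J$.
\end{enumerate}
\end{resultbox}

\noindent The algorithm stores $2m^2$ weights. By \eqref{eq:features}, each
weight costs a constant number of arithmetic operations per round.

\section{Conclusion}

Near-linear regret under distinct queries comes from two facts. The increments
of an isotonic function on the grid sum to $O(m)$, and each increment can be
assigned a feature of squared norm $O(\log m)$. A standard multiplicative update
turns these facts into regret $O(m\log m)$.

\section*{Limitations}

The bounds proved here differ by a factor of order $\log m$, and we have not
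optimized constants. Running time counts exact arithmetic operations. We do not
revisit the fixed-target theorem of \citet{liu2026}, whose proof is already
elementary, or their experiments.

\appendix

\section{Notation}

\begin{center}\small
\begin{tabular}{@{}ll@{}}
\toprule
Symbol & Meaning\\
\midrule
$j=(z,i)\in J$ & Edge between $z$ and $z-u_i$; there are $2m^2$ edges.\\
$k_j$ & Feature of edge $j$, defined in \eqref{eq:features}.\\
$\theta_j$ & Increment of the comparator $f$ along edge $j$.\\
$w_{t,j}$, $W_t=\sum_jw_{t,j}$ & Weight of edge $j$ and total weight before round $t$.\\
$\delta_t=y_t-\hat y_t$ & Residual in round $t$.\\
\bottomrule
\end{tabular}
\end{center}

\section{Complete Proofs}

\begin{center}\small
\begin{tabular}{@{}lll@{}}
\toprule
Claim & Location & Ingredients\\
\midrule
Proposition~\ref{prop:expansion} & \ref{app:expansion} & Harmonic sum; telescoping diagonal averages\\
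Theorem~\ref{thm:upper} & \ref{app:upper} & Total weight against individual weights\\
Corollary~\ref{cor:rate} & \ref{app:lower} & Fair bits on an antichain\\
Corollary~\ref{cor:spans} & \ref{app:spans} & Ranks of endpoints\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Proof architecture.}
No outside result is assumed. Sections~\ref{app:expansion} and~\ref{app:upper}
prove the upper bound. Sections~\ref{app:lower} and~\ref{app:spans} deduce the
corollaries by the arguments of \citet{liu2026}.

\subsection{Proof of the edge expansion}
\label{app:expansion}

\begin{proof}[Proof of Proposition~\ref{prop:expansion}]
\textbf{Part (i): norms.}
Fix $j=(z,i)$. For each $d\in\{0,\dots,2m-2\}$, at most $d+1$ grid points have
the form $z+(a,b)$ with $a,b\ge0$ and $a+b=d$. At these points
$0\le k_j\le1/(d+2)$, and at all remaining points $k_j=0$. Hence
$k_j\le\frac12$ and
\[
\sum_{x\in[m]^2}k_j(x)^2\le\sum_{d=0}^{2m-2}\frac{d+1}{(d+2)^2}
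\le\sum_{n=2}^{2m}\frac1n\le\log(2m).
\]

\noindent\textbf{Part (ii): expansion.}
Put $f=0$ at integer points with a nonpositive coordinate, and let
$\theta_{z,i}=f(z)-f(z-u_i)$ for all integer points $z\preceq(m,m)$. These
increments lie in $[0,1]$ and vanish unless $z\in[m]^2$. The horizontal
increments in each of the $m$ rows sum to at most $1$, as do the vertical
increments in each of the $m$ columns. Thus $\sum_j\theta_j\le2m$.

Fix $x\in[m]^2$ and let $S_d=\sum_{a+b=d}f(x-(a,b))$, where $a,b$ range over
nonnegative integers. Then
\begin{equation}
\label{eq:diagonal}
\sum_{a+b=d}\Bigl[(a+1)\,\theta_{x-(a,b),1}+(b+1)\,\theta_{x-(a,b),2}\Bigr]
=(d+2)S_d-(d+1)S_{d+1}.
\end{equation}
To see this, collect the coefficient of $f(x-(a,b))$ on the left. If $a+b=d$, it
is $(a+1)+(b+1)=d+2$. If $a+b=d+1$, the term indexed by $(a-1,b)$ contributes
$-a$ and the term indexed by $(a,b-1)$ contributes $-b$, for a total of
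$-(d+1)$. When $a=0$ or $b=0$, the corresponding term is absent and its stated
contribution is zero.

Divide \eqref{eq:diagonal} by $(d+1)(d+2)$ and sum over $d\ge0$. Since $S_d=0$
for $d\ge2m-1$, definition \eqref{eq:features} gives
\[
\sum_{j\in J}\theta_jk_j(x)
=\sum_{d\ge0}\Bigl(\frac{S_d}{d+1}-\frac{S_{d+1}}{d+2}\Bigr)=S_0=f(x).
\qedhere
\]
\end{proof}

\subsection{Proof of the upper bound}
\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If the weights before round $t$ are positive, then $\hat y_t\in[0,1]$, so
$|\delta_t|\le1$ and $|\delta_tk_j(x_t)|\le\frac12$. The weights therefore stay
positive throughout. Fix $f\in\Fiso([m]^2)$, with coefficients $\theta$ from
Proposition~\ref{prop:expansion}(ii).

\medskip\noindent\textbf{Step 1. The total weight.}
The update gives
\[
W_{t+1}-W_t=\delta_t\sum_jw_{t,j}k_j(x_t)\le\delta_t\hat y_t .
\]
Indeed, either the sum equals $\hat y_t$, or it exceeds $\hat y_t=1$, in which
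case $\delta_t\le0$. Since $W_1=2m$,
\begin{equation}
\label{eq:total}
\sum_{t=1}^T\delta_t\hat y_t\ge W_{T+1}-2m .
\end{equation}

\noindent\textbf{Step 2. Individual weights.}
For $|v|\le\frac12$ we have $v\le\log(1+v)+v^2$: the right side minus the left
vanishes at $0$, and its derivative $v(1+2v)/(1+v)$ is nonpositive before $0$
and nonnegative after. Apply this with $v=\delta_tk_j(x_t)$ and sum over $t$:
\[
\sum_{t=1}^T\delta_tk_j(x_t)
\le\log(m\,w_{T+1,j})+\sum_{t=1}^Tk_j(x_t)^2
\le w_{T+1,j}+\log(2m^2).
\]
The last step uses $\log w\le w$ and Proposition~\ref{prop:expansion}(i), which
applies \emph{because the queries are distinct}. Multiply by $\theta_j\in[0,1]$
and sum over $j$, using $\sum_j\theta_j\le2m$:
\begin{equation}
\label{eq:individual}
\sum_{t=1}^T\delta_tf(x_t)\le W_{T+1}+2m\log(2m^2).
\end{equation}

\noindent\textbf{Step 3. Subtract.}
In each round,
\[
(\hat y_t-y_t)^2-(f(x_t)-y_t)^2
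=2\delta_t\bigl(f(x_t)-\hat y_t\bigr)-\bigl(f(x_t)-\hat y_t\bigr)^2
\le2\delta_t\bigl(f(x_t)-\hat y_t\bigr).
\]
Sum over $t$ and subtract \eqref{eq:total} from \eqref{eq:individual}, so that
$W_{T+1}$ cancels. As $f$ was arbitrary,
\[
R_T\le4m+4m\log(2m^2)\le8m\log(em).
\]
Also $R_T\le T$, because the learner loses at most $1$ per round and comparator
losses are nonnegative.

\medskip\noindent\textbf{Step 4. Compare with $\Gamma_{m,T}$.}
If $T\le m$, then $R_T\le T\le\Gamma_{m,T}$. If $T>m$, then
$12\,\Gamma_{m,T}\ge(12\log2)\,m\log(em)\ge8m\log(em)\ge R_T$. In both cases
$R_T\le12\min\{T,\Gamma_{m,T}\}$. This holds on every sequence, and so against
every adaptive adversary.
\end{proof}

\subsection{Proof of the minimax rate}
\label{app:lower}

For $Q\subseteq[m]^2$ and $g\in\Fiso(Q)$, define
\begin{equation}
\label{eq:extension}
\bar g(x)=\max\bigl(\{0\}\cup\{g(z):z\in Q,\ z\preceq x\}\bigr).
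\end{equation}
The set on the right grows with $x$, so $\bar g\in\Fiso([m]^2)$. For $x\in Q$
its largest element is $g(x)$, so $\bar g$ extends $g$.

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
The $m$ points of $Q=\{(i,m+1-i):i\in[m]\}$ are pairwise incomparable, so every
$g:Q\to\{0,1\}$ is isotonic. Draw $g$ uniformly at random. Query the points of
$Q$ first and then any $T-m$ other points, always with label $\bar g(x_t)$. The
comparator $\bar g$ has zero loss. For $t\le m$, the label is a fair bit
independent of $\hat y_t$, even for a randomized learner. Hence
$\mathbb E(\hat y_t-y_t)^2=\mathbb E(\hat y_t-\frac12)^2+\frac14\ge\frac14$, and
$\mathbb E[R_T]\ge m/4$. The upper bounds follow from Theorem~\ref{thm:upper}
and the inequality $8(1+v)\le12(1+v^2)$, which holds for all real $v$.
\end{proof}

\subsection{Proof of the transfer to spans}
\label{app:spans}

\begin{proof}[Proof of Corollary~\ref{cor:spans}]
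Before play, rank the left endpoints of $\mathcal C$ in decreasing order and the
right endpoints in increasing order. Let $\psi(s)\in[\meff]^2$ be the pair of
ranks of $s$. This map is injective. Since $[l,r)\subseteq[l',r')$ means
$l\ge l'$ and $r\le r'$, we have $s\subseteq s'$ if and only if
$\psi(s)\preceq\psi(s')$.

Run Algorithm~1 with $m=\meff$ on the images of the queried spans, which are
distinct. By \eqref{eq:extension} with $Q=\psi(\mathcal C)$, every isotonic
function on $\mathcal C$ has the form $f\circ\psi$ with
$f\in\Fiso([\meff]^2)$. Theorem~\ref{thm:upper} therefore gives the regret
bound. OECP labels are themselves an isotonic function of the span, so for them
the best comparator has zero loss and regret equals total loss.
\end{proof}

\paragraph{Near-optimality.}
A family of $K$ disjoint spans has $\meff=K$, and any binary labeling of it
arises by taking the positive spans as targets. Fair labels force expected loss
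at least $K/4$ over $K$ rounds, as in Section~\ref{app:lower}. So
Corollary~\ref{cor:spans} is optimal in the worst case up to a factor
$O(\log(e\meff))$.

\end{document}
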